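# The Sample Complexity of Shared Information for a Markov Chain on a Known or Unknown Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shared information of a Markov chain on a tree is the least mutual information across an edge. We determine how many samples are needed, in the worst case, to estimate it to within a small $\epsilon$ with probability $3/4$. The tree has $m$ vertices, the alphabet has $k$ letters, and each sample shows one pair of variables chosen by the observer. For every known tree, the answer is $m\,(k^2/(\epsilon\ln k)+\ln^2k/\epsilon^2)$ up to constant factors. For an unknown tree, it is $mk^2/\epsilon+m^2k/\epsilon+m^2/\epsilon^2$ up to logarithmic factors. Thus the quadratic cost in $k$ is paid per edge rather than per pair, even when the edges are not known. This saving requires adaptivity: pairs chosen in advance need $\Omega(m^2k^2/(\epsilon\ln k))$ samples.

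## I. Introduction

Let $X_1,\ldots,X_m$ be random variables (rvs) with a common alphabet of size $k$. Their shared information $\mathrm{SI}$ extends mutual information to several rvs, and equals the secret key capacity of the associated source [2], [3]. For a Markov chain on a tree (MCT), it is the smallest mutual information across an edge [1], [2].

Bhattacharya and Narayan [1] used this formula to treat the estimation of $\mathrm{SI}$ as a bandit problem. An agent who knows the tree, but not the probability mass function (pmf), observes one pair of rvs at a time. They analyzed uniform sampling of the edges with empirical mutual information. They asked for a converse that accounts for estimator bias, and whether their error exponent, of order $N/\log^2N$ after $N$ samples, is optimal.

For one pair of rvs, the number of samples needed to overcome bias is governed by the theory of large-alphabet entropy estimation [4]–[6]. Bandit problems for the extreme mean are also well understood [7]–[9]. These results do not directly give a converse for an MCT, because neighboring edges share a marginal and a pair of distant vertices carries information about many edges.

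For an unknown tree, the method of Chow and Liu [10] estimates every pairwise mutual information. Finite-sample work on this method and its refinements [11], [12] uses samples of the whole vector. Adaptive sampling has been studied for graph recovery, notably in Gaussian and Ising models [13], [14]. Closest to our setting, Lugosi et al. [15] recover a Gaussian tree from covariance queries by splitting it at central vertices; order $m^2$ queries are needed when degrees are unrestricted. With a large alphabet, estimating every pair costs about $m^2k^2$ pair samples. We know of no better earlier bound for $\mathrm{SI}$.

We establish the following worst-case sample complexities, for $\epsilon$ below an absolute constant and error probability $1/4$. A tilde hides logarithmic factors.

| Tree | Sampling | Number of pair samples |
|---|---|---|
| known, of any shape | adaptive | $\Theta\big(m(k^2/(\epsilon\ln k)+\ln^2k/\epsilon^2)\big)$ |
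| unknown | nonadaptive | $\tilde\Theta(m^2k^2/\epsilon+m^2/\epsilon^2)$ |
| unknown | adaptive | $\tilde\Theta(mk^2/\epsilon+m^2k/\epsilon+m^2/\epsilon^2)$ |

The first row supplies the converse sought in [1]. On a known tree, better estimators and sampling rules can improve on the algorithm of [1] only by logarithmic factors. We also show that the error probability decays exponentially in $N$.

The last two rows are our main result. When $m\le\min\{k,\epsilon k^2\}$, the assumption of a known tree can be dropped at polylogarithmic cost. For fixed $\epsilon$, adaptivity saves a factor $\min\{m,k\}$ up to logarithms. We make no assumption on degrees, positivity of the pmf, or gaps between mutual informations.

Section II fixes the model, and Section III treats a known tree. For an unknown tree, Section IV gives the converse and Section V the algorithm. Section VI has closing remarks.

## II. Preliminaries

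Let $\mathcal M=\{1,\ldots,m\}$ and $|\mathcal X|=k$, with $m,k\ge2$. Information is in nats. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $0<\delta\le1/4$ and $0<\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$.

**Definition 1 (MCT).** The $\mathcal X$-valued rvs $X_1,\ldots,X_m$ form an MCT on a tree $\mathcal G=(\mathcal M,\mathcal E)$ if $X_A$ and $X_B$ are conditionally independent given $X_S$ whenever $S$ separates $A$ from $B$.

By [1, Theorem 3], this agrees with the definition used there. Rvs generated from a root by independent channels along the edges form an MCT. By [1, Theorem 6],
$$\mathrm{SI}=\min_{\{u,v\}\in\mathcal E}I(X_u\wedge X_v).\tag{1}$$
We write $P_u$ and $P_{uv}$ for marginal pmfs, and $[u,v]$ for the set of vertices on the path from $u$ to $v$, endpoints included.

**Definition 2 (Sample complexity).** A *pull* of a pair $\{u,v\}$, adjacent or not, returns a fresh independent sample from $P_{uv}$. Let $N_{\mathcal G}(\epsilon,\delta)$ be the least $N$ for which a randomized adaptive agent, using at most $N$ pulls, estimates $\mathrm{SI}$ to within $\epsilon$ with probability at least $1-\delta$ for every MCT on $\mathcal G$. Define $N_{\rm ad}(\epsilon,\delta)$ likewise for an agent who must succeed on all trees on $\mathcal M$. Define $N_{\rm na}(\epsilon,\delta)$ by further requiring that the pairs be chosen independently of the observations.

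**Lemma 1.** *For an MCT on $\mathcal G$:*

*(i) $\mathrm{SI}=\max_{\mathcal T}\min_{\{u,v\}\in\mathcal T}I(X_u\wedge X_v)$, where $\mathcal T$ ranges over the edge sets of all trees on $\mathcal M$.*

*(ii) There are sets $\mathcal L^*(v)\subseteq\mathcal M$ of size at most $\lambda=\lceil\log_2m\rceil+1$ such that $\mathcal L^*(u)\cap\mathcal L^*(v)$ meets $[u,v]$ for all $u\ne v$.*

*Proof.* (i) The choice $\mathcal T=\mathcal E$ gives (1). Every $\mathcal T$ contains a pair whose path in $\mathcal G$ crosses a minimizing edge in (1). By data processing, that pair has mutual information at most $\mathrm{SI}$.

(ii) Remove a centroid, that is, a vertex leaving components of at most half the size, and recurse on the components. Let $\mathcal L^*(v)$ consist of the centroids of the pieces containing $v$. The first vertex removed from $[u,v]$ belongs to both sets. ∎

**Lemma 2.** *Let $\hat P$ be the empirical pmf of $n$ samples from a pmf $P$ on $S\ge2$ letters. If*
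$$n\ge C\big(S/\epsilon+\ln^2S\,\ln(1/\delta)/\epsilon^2\big),$$
*then $|H(\hat P)-H(P)|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* For samples $Z_1,\ldots,Z_n$,
$$H(\hat P)=-\frac1n\sum_t\ln P(Z_t)-D(\hat P\|P).$$
By [22, Theorem I.3], $\mathbb E\,e^{nD(\hat P\|P)/2}\le2^{S-1}$. Hence the divergence exceeds $\epsilon/2$ with probability at most $2^{S-1}e^{-n\epsilon/4}$.

For $s=1/\log_2S$, we have $\mathbb E\,e^{-s\ln P(Z_1)}=\sum P^{1-s}\le S^s=2$. Bernstein's inequality for subexponential rvs [23, Section 2.8] shows that the first term is within $\epsilon/2$ of $H(P)$, except with probability $2e^{-cn\epsilon^2/\ln^2S}$. ∎

**Remark 1.** Several converses below compare two random models, called $+$ and $-$, whose values of $\mathrm{SI}$ always differ by more than $2\epsilon$. Under any coupling of its two runs, a successful agent gives different outputs with probability at least $1/2$.

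**Example 1 (Symmetric channels).** Let $K_r$ copy its input with probability $r$ and otherwise output a uniform letter. Then $K_rK_{r'}=K_{rr'}$. For a uniform input, let $S_r$ be the joint pmf and $J(r)$ the mutual information.

The function $J$ is convex and increasing, with $J(0)=0$. Also $J(1/2)\ge\max\{1/8,\frac12\ln k-\ln2\}\ge c\ln k$. Hence, for $h=3\epsilon/J(1/2)\le1/2$,
$$J((1-h)/2)\le J(1/2)-3\epsilon.\tag{2}$$
Equality of input and output is a sufficient statistic for $r$. Bounding binary divergence by $\chi^2$-divergence gives
$$D(S_r\|S_{r'})\le4(r-r')^2/r',\qquad0<r'\le1/2.\tag{3}$$

## III. Estimating SI for a Known Tree

The bias term comes from the following lemma, proved in Appendix A. It uses the moment-matching method of [5], [6]. We need, in addition, that both marginals be fixed exactly, so that pulls elsewhere in the tree cannot reveal the hypothesis.

**Lemma 3.** *For all sufficiently large $q$ and all $0<\rho\le1$, there are pmfs $\mu$ on $q+1$ letters and $\nu$ on $q+2$ letters, a number $I_0$, and priors $\Pi_+,\Pi_-$ on joint pmfs with marginals $\mu,\nu$, such that:*

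*(i) mutual information is at least $I_0+\rho/200$ under $\Pi_+$, and at most $I_0-\rho/200$ under $\Pi_-$;*

*(ii) for $n=\lfloor cq^2/(\rho\ln q)\rfloor$, the two mixture laws of $n$ samples are within $1/20$ in total variation.*

**Theorem 4.** *For every tree $\mathcal G$ on $m$ vertices:*

*(i)* $\displaystyle N_{\mathcal G}(\epsilon,\delta)\ge cm\left(\frac{k^2}{\epsilon\ln k}+\frac{\ln^2k}{\epsilon^2}\ln\frac1\delta\right).$

*(ii) For $\delta=1/4$, this bound is attained up to a constant factor by pulls of edges.*

*(iii) Uniform sampling of the edges with empirical mutual information succeeds with $Cm\big(k^2/\epsilon+\ln^2k\,\ln(m/\delta)/\epsilon^2\big)$ pulls.*

*Proof.* **Step 1: The second term in (i).** Take a uniform root and put $K_{1/2}$ on every edge. For each edge $e$, form an alternative by putting $K_{(1-h)/2}$ on $e$. By (2), this lowers $\mathrm{SI}$ by at least $3\epsilon$. So the divergence between the original and alternative laws of a successful agent's transcript is at least
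$$(1-2\delta)\ln\frac{1-\delta}{\delta}\ge c\ln\frac1\delta.$$

A pair at distance $d$ is affected by $d$ alternatives, each with divergence at most $8h^22^{-d}$ by (3). The sum of these divergences is at most $4h^2$. The chain rule therefore gives $4h^2N\ge c(m-1)\ln(1/\delta)$, as required. For bounded $k$, this implies the first term too.

**Step 2: The first term in (i).** Apply Lemma 3 with $q=\lfloor(k-3)/2\rfloor$ and $\rho=1200\epsilon$. Place the alphabets of $\mu$ and $\nu$ disjointly in $\mathcal X$. Root the tree, and give every nonroot vertex $j$ a joint pmf $R_j$ with marginals $\mu,\nu$.

Draw a fair bit $Z$. Vertices whose depth has parity $Z$ are *senders*, and hold independent letters from $\mu$. Every other nonroot vertex $j$ passes its parent's letter through the channel of $R_j$. The root, if it is not a sender, holds an independent letter from $\nu$.

Each letter identifies the role of its vertex, so this is an MCT. The mutual information on the edge above $j$ is $\ln2+I(R_j)/2$, where $I(R_j)$ is the mutual information under $R_j$.

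A pull not containing $j$ has a law that does not depend on $R_j$. A pull containing $j$ can be simulated from one sample of $R_j$ and knowledge of the other channels.

In model $+$, draw all the $R_j$ independently from $\Pi_+$. Some nonroot vertex $j$ belongs to at most $2N/(m-1)$ pulls in expectation. In model $-$, draw this $R_j$ from $\Pi_-$ instead. The values of $\mathrm{SI}$ differ by at least $6\epsilon$.

Couple the first $n$ samples of $R_j$ by Lemma 3(ii), and share all other randomness. The runs agree unless this coupling fails or $j$ belongs to more than $n$ pulls in model $+$. By Remark 1,
$$\frac12\le\frac1{20}+\frac{2N}{(m-1)(n+1)},$$
which proves (i).

**Step 3: Achievability.** Part (iii) follows from Lemma 2 and a union bound.

For (ii), recall that entropy on $S$ letters can be estimated from $n\ge CS/\ln S$ samples with mean squared error $O((S/(n\ln S))^2+\ln^2S/n)$ [6]. Taking medians of independent estimates, one mutual information can be estimated to within $\epsilon$, with error probability $\gamma\le1/4$, from
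$$O\Big(\big(k^2/(\epsilon\ln k)+\ln^2k/\epsilon^2\big)\ln(1/\gamma)\Big)$$
pulls.

Use elimination in the manner of [7]. In round $r$, pair off the surviving edges, allowing one bye. Estimate each to within $\epsilon/(8r^2)$ with error probability $2^{-r}/16$, and retain the edge with the smaller estimate in each pair. The least surviving mutual information rises by at most $\epsilon/(4r^2)$, except with probability $2^{-r}/8$.

Thus the last edge is within $\epsilon/2$ of optimal with probability at least $7/8$. Estimate it to within $\epsilon/2$ with error probability $1/8$. Since $\sum_r2^{-r}r^5<\infty$, the total cost is as claimed. ∎

**Remark 2.** For fixed $m,k,\epsilon$, parts (i) and (iii) show that the minimax error probability is $\exp(-\Theta(N\epsilon^2/(m\ln^2k)))$ as $N\to\infty$. Lemma 2 also gives exponential decay of the probability of misidentifying a unique minimizing edge. So the $\log^2N$ loss in [1, Proposition 10] is unnecessary.

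**Remark 3.** For $m\ge3$, fix one $R_j$ in Step 2 to have mutual information $I_0$; a convex combination of pmfs from the two priors achieves this. Choose the altered vertex among the others. The two models then have different unique minimizing edges, with gaps at least $3\epsilon$, and their values of $\mathrm{SI}$ differ by at least $3\epsilon$.

Hence $\Omega(mk^2/(\epsilon\ln k))$ pulls are needed for identification or estimation even with such a gap. An arbitrarily small perturbation of the channels gives full support. Consequently, the term $|\mathcal X|/\epsilon$ in [1, Corollary 12] is too small for any algorithm. The bias bound in [1, Lemma 7] supports $|\mathcal X|^2/\epsilon$ in its place.

## IV. A Converse for an Unknown Tree

**Theorem 5.** *It holds that*
$$N_{\rm ad}(\epsilon,\delta)\ge c\left(\frac{mk^2}{\epsilon\ln k}+\frac{m^2k}{\epsilon}+\frac{m^2\ln^2k}{\epsilon^2}\right),\tag{4}$$
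$$N_{\rm na}(\epsilon,\delta)\ge cm^2\left(\frac{k^2}{\epsilon\ln k}+\frac{\ln^2k}{\epsilon^2}\right).\tag{5}$$

*Proof.* Theorem 4 gives the first term of (4), and all of (4) when $m\le3$. For the other terms, let $m\ge4$ and $s=\lfloor(m-1)/3\rfloor$.

**Step 1: Hidden neighbors.** Name the vertices $a_0,a_1,\ldots,a_r,b_1,\ldots,b_s$, where $r\ge2s$. Join $a_0$ to every other $a_j$. Choose a uniform injection $\pi:\{1,\ldots,s\}\to\{1,\ldots,r\}$ and an independent uniform index $i\le s$.

In model $+$, which does not depend on $i$, each $b_j$ is attached to $a_{\pi(j)}$. Model $-$ changes only how $X_{b_i}$ is generated. Suppose that:

- the change lowers $\mathrm{SI}$ by more than $2\epsilon$;
- given $i$ and the other values of $\pi$, model $-$ does not depend on $\pi(i)$;
- only the *special pair* $\{b_i,a_{\pi(i)}\}$ changes its pmf;
- given $i$, $\pi$ and all other pair pmfs, the two laws of $n$ samples of the special pair are within $1/20$ in total variation.

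We claim that $N\ge s^2(n+1)/60$.

Put $n'=20N/s$. In model $+$, the index $i$ is independent of the run. So $b_i$ belongs to more than $n'$ pulls with probability at most $1/10$.

In model $-$, given $i$ and the other values of $\pi$, the value $\pi(i)$ is uniform on more than $s$ possibilities and independent of the run. So the special pair occurs more than $n$ times among the first $n'$ pulls containing $b_i$ with probability at most $n'/(s(n+1))$.

Couple the first $n$ samples of the special pair, and share all other samples. If the coupling succeeds and neither event above occurs, the runs coincide. Thus
$$\frac12\le\frac1{20}+\frac1{10}+\frac{20N}{s^2(n+1)},$$
proving the claim.

**Step 2: The third term of (4).** Let $X_{a_0}$ be uniform. With $h$ as in Example 1, use $K_{1-h}$ from $a_0$ to each $a_j$, and $K_{1/2}$ from $a_{\pi(j)}$ to $b_j$. In model $-$, attach $b_i$ directly to $a_0$ by $K_{(1-h)/2}$.

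By (2), $\mathrm{SI}$ falls by at least $3\epsilon$. Only the special pair changes, from $S_{1/2}$ to $S_{(1-h)^2/2}$. Its divergence is at most $32h^2$ by (3). By Pinsker's inequality, Step 1 applies with $n=\lfloor c/h^2\rfloor$. This gives the third term, and also the second when $k<4$.

**Step 3: The second term of (4).** Let $q=2\lfloor k/4\rfloor$. Set $X_{a_0}=Z$ and $X_{a_j}=(Z,U_j)$, where the fair bit $Z$ and the uniform rvs $U_j\in\{1,\ldots,q\}$ are independent.

Following Paninski's perturbation [21], generate $X_{b_j}$ from $U_{\pi(j)}$ by the channel
$$\frac{1+\gamma\sigma_j(x,y)}q,\qquad\gamma^2=6\epsilon.$$
Here $\sigma_j$ consists of $2\times2$ blocks $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with independent fair signs. The output is uniform, and $\mathrm{SI}\ge\gamma^2/2=3\epsilon$. In model $-$, make $X_{b_i}$ uniform and independent of the rest, so that $\mathrm{SI}=0$.

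Only the special pair changes. If $\bar\sigma$ is the average of $q^2/4$ independent fair signs, the $\chi^2$-divergence between the two laws of $n$ samples of that pair is
$$\mathbb E(1+\gamma^2\bar\sigma)^n-1\le\exp(2n^2\gamma^4/q^2)-1.$$
Step 1 applies with $n=\lfloor cq/\epsilon\rfloor$, completing (4).

**Step 4: Nonadaptive sampling.** By (4), it remains to prove the first term of (5) for large $k$. Some pair $\{a,b\}$ is pulled at most $N/\binom m2$ times in expectation, whatever the model.

Use the construction in Step 2 of Theorem 4 on a rooted path ending in $a,b$. Only the pair $\{a,b\}$ has a pmf depending on $R_b$. Changing the prior of $R_b$, the same coupling gives $N\ge c\,m^2k^2/(\epsilon\ln k)$. ∎

## V. Estimating SI for an Unknown Tree

**Theorem 6.** *Without knowing the tree, an agent can estimate all pairwise mutual informations of an MCT, and hence $\mathrm{SI}$, to within $\epsilon$ with probability at least $1-\delta$ from*
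$$\tilde O\left(\frac{mk^2}{\epsilon}+\frac{m^2k}{\epsilon}+\frac{m^2}{\epsilon^2}\right)$$
*pulls. The tilde hides a fixed power of $\ln(mk/(\epsilon\delta))$.*

If $w$ lies between $u$ and $v$, then $P_{uv}$ is determined by $P_{uw}$ and $P_{wv}$. By Lemma 1(ii), $O(m\log m)$ pairs therefore determine all the others. We look for such a family with tests that are cheaper than estimation.

There are two obstacles. First, comparing two unknown pmfs on $k^2$ letters generally takes order $k^{4/3}$ samples [17], and we can afford about $k$. We instead improve estimates in rounds, using each round's estimates to weight the next round's tests. Second, rare letters of $X_w$ can spoil a test unless $\{u,w\}$ is sampled heavily. A covering lemma limits the number of pairs that need this treatment.

### A. Preliminaries

Fix $0<\eta\le1$ and let $\ell=\lceil C\ln(mk/(\eta\delta))\rceil$. In this section, $\tilde O$ hides fixed powers of $\ell$. For a positive function $W$ on $\mathcal X^2$, put $\|f\|_W^2=\sum f^2/W$.

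A *sub-pmf* is a nonnegative function of total mass at most one. A sample from it is blank with the remaining probability.

Let $\hat R$ be the frequencies of $n$ samples from a sub-pmf $R$, and let $s=\ell/n$. Binary divergence is at least the squared difference of square roots. So the Chernoff bound gives, at each letter,
$$\big|\sqrt{\hat R}-\sqrt R\big|\le\sqrt s\tag{6}$$
except with probability $2e^{-\ell}$. When (6) holds,
$$R\le2\hat R+2s,\qquad\hat R\le2R+2s,\qquad(R-\hat R)^2\le8s(\hat R+s).\tag{7}$$

Given sets $\mathcal Y_w\subseteq\mathcal X$ on which $P_w>0$, define for distinct $u,w,v$ the sub-pmf
$$Q_{uwv}(x,z)=\sum_{y\in\mathcal Y_w}\frac{P_{uw}(x,y)P_{wv}(y,z)}{P_w(y)}.$$
Interchanging $u$ and $v$ merely transposes it. For $w\in\{u,v\}$, set $Q_{uwv}=P_{uv}$.

The next lemma uses the queue construction of [16].

**Lemma 7 (Splicing).** *Let $u,w,v$ be distinct, and suppose $\mathcal Y_w$ is known and $P_w\ge\beta$ on it. From $n$ pulls of $\{w,v\}$ and $n'\ge2n+8\ell/\beta$ pulls of $\{u,w\}$, one can compute a list that agrees with $n$ independent samples from $Q_{uwv}$, except with probability $4ke^{-\ell}$.*

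*Proof.* Process the samples $(y,z)$ of $\{w,v\}$ in order. If $y\notin\mathcal Y_w$, output a blank. Otherwise, take the first unused sample $(x,y)$ of $\{u,w\}$ with the same $y$, and output $(x,z)$.

With an infinite second list, the outputs are independent with law $Q_{uwv}$. By (6), $n'$ entries suffice if $(\sqrt{n'}-\sqrt n)\sqrt\beta\ge2\sqrt\ell$, which holds by assumption. ∎

The following weighted test is in the spirit of the $\ell_2$ tests of [16]–[18]. Its cost does not depend on the current error $t$. The proof is in Appendix B.

**Lemma 8 (Testing).** *Let $\kappa=2^{-11}$. Let $t\ge\eta$ and $W\ge\eta/k^2$ be known, and let $P,Q$ be sub-pmfs on $\mathcal X^2$. Suppose $\|P-A\|_W^2\le t$ for some $0\le A\le W$. There is a test using $n_0=O(\ell k/\eta)$ samples from each of $P,Q$ that, except with probability $e^{-\ell}$, accepts if $\|P-Q\|_W^2\le\kappa t$ and rejects if $\|P-Q\|_W^2\ge2\kappa t$.*

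The last lemma constructs a partial two-hop cover in the sense of [19]. Its proof uses weight doubling, as in online set cover [20].

**Lemma 9 (Covering).** *Let $\mathcal S$ be a set of pairs, and let $1\le B\le m$. For each ordering $(u,v)$ of a pair in $\mathcal S$, let $\mathcal H(u,v)\supseteq[u,v]$ be a fixed unknown set. A* query *$(u,w)$ reveals, for every such $v$, whether $w\in\mathcal H(u,v)$.*

*Except with probability $\tilde O(m^2)e^{-\ell}$, a randomized procedure that does not know the tree makes $\tilde O(m^2/B)$ queries and finds:*

*(i) sets $\mathcal L(v)\subseteq\mathcal M$ of total size $\tilde O(m)$;*

*(ii) for all but $2mB$ pairs in $\mathcal S$, a* hub *$w\in\mathcal L(u)\cap\mathcal L(v)$ belonging to $\mathcal H(u,v)\cup\mathcal H(v,u)$.*

*Proof.* Start with empty sets $\mathcal L(v)$ and weights $x_v(w)=1/m$. Let $\Gamma$ be the graph of pairs in $\mathcal S$ that have no hub yet. Repeat the following two operations.

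(a) Draw independent uniform $\xi_w\in[0,1]$. Whenever $\xi_w\le x_v(w)$, add $w$ to $\mathcal L(v)$ and query $(v,w)$. Remove from $\Gamma$ all pairs that now have a hub. Stop if at most $2mB$ remain.

(b) Mark each vertex independently with probability $1/B$. Query $(u,w)$ for every marked $u$ and every $w$. Each $v$ with a marked neighbor in $\Gamma$ chooses one, say $u$, uniformly. It doubles $x_v(w)$ for all $w\in\mathcal H(u,v)$ with $x_v(w)\le x_u(w)$. These updates are simultaneous.

*Number of iterations.* Define
$$a(v)=\sum_{w\in\mathcal L^*(v)}\max\{0,\lceil\log_2(1/x_v(w))\rceil\}\le\lambda^2,\qquad\Psi=\sum_v\deg_\Gamma(v)\,a(v).$$
Neither the degrees nor the $a(v)$ ever increase. Suppose that $g>2mB$ pairs remain after (a).

For each remaining pair, take $w\in[u,v]\cap\mathcal L^*(u)\cap\mathcal L^*(v)$. We have $\min\{x_u(w),x_v(w)\}<1$, since otherwise (a) would have supplied a hub. Charge the pair to an endpoint $v$ attaining this minimum. If $v$ chooses $u$ in (b), then $a(v)$ falls by at least one.

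At least $g-mB\ge g/2$ pairs are charged to vertices of degree at least $B$. Such a vertex has a marked neighbor with probability at least $1/2$, and by symmetry its choice is then uniform among all its neighbors. So each of these pairs contributes at least $1/2$ to the expected decrease of $\Psi$. That decrease is at least $g/4\ge\Psi/(8\lambda^2)$.

Initially $\Psi\le m^2\lambda^2$, and $\Psi\ge1$ whenever (a) does not stop. By Markov's inequality, the procedure stops within $O(\ell^3)$ iterations except with probability $e^{-\ell}$.

*Number of queries.* Given the past, a pair with
$$\sum_{w\in\mathcal H(u,v)}\min\{x_u(w),x_v(w)\}>\ell$$
survives (a) with probability at most $e^{-\ell}$. If no such pair survives, (b) increases each $\sum_wx_v(w)$ by at most $\ell$. These sums therefore stay $O(\ell^4)$.

By Chernoff bounds, each iteration adds $O(\ell^4)$ elements to each $\mathcal L(v)$ and marks $O(m/B+\ell)$ vertices. A union bound gives the stated failure probability. Since $B\le m$, the claimed counts follow. ∎

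### B. Bandit algorithm

**Proposition 10.** *Without knowing the tree, an agent using $\tilde O((mk^2+m^2k)/\eta)$ pulls can find functions $A_{uv}:\mathcal X^2\to[0,1]$ such that, with probability at least $1-\delta$,*
$$\sum\big(\sqrt{P_{uv}}-\sqrt{A_{uv}}\big)^2\le8\eta\quad\text{for all }u\ne v.\tag{8}$$

*Proof.* Let $B_0$ be the largest power of two not exceeding $\min\{m,k\}$. The algorithm has stages $B=B_0,B_0/2,\ldots,1$. Initially all pairs are *active*. A stage finishes some active pairs and defers the rest to the next stage. Pair subscripts are omitted when clear.

We argue on the event that every use of (6) and Lemmas 7–9 succeeds. The total failure probability is at most $e^{-\ell}$ times a fixed polynomial in $m,k,\ell$, and hence at most $\delta$. The agent aborts if it exceeds the stated budget.

**Step 1: Starting stage $B$.** Pull every active pair $\lceil2\ell k^2/(\eta B)\rceil$ times, and set $F=2\hat P/B+\eta/k^2$. By (7),
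$$P\le BF,\qquad\eta/k^2\le F\le4P+3\eta/k^2.\tag{9}$$

Let $\beta=\kappa\eta/(9kB)$. Observe each $X_w$ in $\lceil\ell/\beta\rceil$ pulls, and let $\mathcal Y_w$ consist of the letters with frequency at least $4\beta$. By (6),
$$P_w\ge\beta\ \text{on }\mathcal Y_w,\qquad P_w(\mathcal X\setminus\mathcal Y_w)\le9k\beta=\kappa\eta/B.\tag{10}$$

Set $A=0$ for each active pair. Run rounds $t=B,B/4,B/16,\ldots$ for as long as $t\ge\eta$. At the start of round $t$, every pair still active will satisfy
$$\|P-A\|_W^2\le t,\qquad W=A+F.\tag{11}$$
For $t=B$, this follows from (9). Steps 2 and 3 describe one round.

**Step 2: Finding hubs.** Associate with every pair of vertices a fresh list of
$$n_1=2n_0+\lceil8\ell/\beta\rceil=\tilde O(kB/\eta)$$
samples. For the analysis, regard these lists as drawn in advance. The agent pays only for the entries it reads.

For each ordering $(u,v)$ of an active pair and each $w\notin\{u,v\}$, consider the test of Lemma 8 comparing $P_{uv}$ with $Q_{uwv}$. Its samples of $P_{uv}$ are the first $n_0$ entries for $\{u,v\}$. Its samples of $Q_{uwv}$ are spliced from the first $n_0$ entries for $\{w,v\}$ and the whole list for $\{u,w\}$. Let $\mathcal H(u,v)$ consist of $u$, $v$ and all accepted $w$.

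Suppose $w$ is an interior vertex of $[u,v]$. By the Markov property and (10), $0\le P-Q_{uwv}\le P$, and this difference has mass at most $\kappa\eta/B$. By (9),
$$\|P-Q_{uwv}\|_W^2\le B\cdot\kappa\eta/B\le\kappa t.$$
Hence $\mathcal H(u,v)\supseteq[u,v]$. Also, every $w\in\mathcal H(u,v)\cup\mathcal H(v,u)$ satisfies
$$\|P-Q_{uwv}\|_W^2\le2\kappa t.\tag{12}$$

The agent reads the first $n_0$ entries of every list. It can then answer a query $(u,w)$ by reading the whole list for $\{u,w\}$; the query $(u,u)$ is trivial. Given the lists, the sets $\mathcal H$ are fixed, so Lemma 9 applies. Run its procedure, and defer the at most $2mB$ pairs left without a hub. The number of pulls is
$$m^2n_0+\tilde O(m^2/B)\,n_1=\tilde O(m^2k/\eta).$$

**Step 3: Improving the estimates.** Let $n_2=\lceil512\ell k^2/\eta\rceil$. For every $v$ and $w\in\mathcal L(v)\setminus\{v\}$, pull $\{v,w\}$ a further $2n_2+\lceil8\ell/\beta\rceil$ times. Since $B\le k$, this costs $\tilde O(mk^2/\eta)$.

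For an active pair with hub $w$, these pulls yield $n_2$ samples from $Q=Q_{uwv}$. They are obtained by splicing, or directly if $w\in\{u,v\}$. Different pairs may reuse the same pulls, since we use only union bounds across pairs.

By (7) and $F\ge\eta/k^2$, the frequencies $\hat Q$ satisfy $\|Q-\hat Q\|_{\hat Q+F}^2\le\eta/64$. Set
$$A'=\tfrac{15}{16}\hat Q+\tfrac1{16}A,\qquad W'=A'+F.$$
Then $W'\ge W/16$ and $W'\ge\frac{15}{16}(\hat Q+F)$. Moreover,
$$P-A'=\tfrac{15}{16}(P-Q)+\tfrac{15}{16}(Q-\hat Q)+\tfrac1{16}(P-A).$$
By (11) and (12),
$$\|P-A'\|_{W'}\le4\|P-Q\|_W+\|Q-\hat Q\|_{\hat Q+F}+\tfrac14\|P-A\|_W\le\Big(\tfrac18+\tfrac18+\tfrac14\Big)\sqrt t.$$
Replacing $A$ by $A'$ establishes (11) for $t/4$.

**Step 4: Accuracy and total cost.** A pair that is never deferred in the stage ends with $\|P-A\|_{A+F}^2\le\eta$, and is declared finished.

Where $P+A\ge\eta/k^2$, (9) gives $A+F\le7(P+A)$. At those letters,
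$$(\sqrt P-\sqrt A)^2\le\frac{(P-A)^2}{P+A}\le\frac{7(P-A)^2}{A+F}.$$
The other letters contribute at most $\eta$ in total. This proves (8) for finished pairs.

Stage $B$ has $O(\ell)$ rounds, so it defers $\tilde O(mB)$ pairs. Step 1 therefore costs $\tilde O(mk^2/\eta)$ in every stage after the first. In the first stage it costs
$$\tilde O\big(m^2k^2/(\eta B_0)\big)=\tilde O\big((mk^2+m^2k)/\eta\big).$$
There are $O(\ell^2)$ rounds altogether, with the costs found in Steps 2 and 3.

After stage $1$, only $\tilde O(m)$ pairs remain. Pull each $\lceil\ell k^2/\eta\rceil$ times and use its empirical pmf, which satisfies (8) by (6). ∎

*Proof of Theorem 6.* Apply Proposition 10 with $\eta=c\epsilon/\ln(k/\epsilon)$ and error probability $\delta/2$. For a pair, put $\bar A=A+\eta/k^2$. By the triangle inequality, $\sum(\sqrt P-\sqrt{\bar A})^2\le15\eta$. We have
$$H(P)=-\sum P\ln\bar A+\sum\bar A-1-G,\qquad G=\sum\Big(P\ln\frac P{\bar A}-P+\bar A\Big).$$

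We use the pointwise form of a standard comparison between divergence and Hellinger distance (cf. [24]):
$$0\le r\ln r-r+1\le\big(2+\ln\max\{1,r\}\big)(\sqrt r-1)^2.$$
To check the upper bound, put $r=s^2$ and subtract the middle expression from the right one. For $s\le1$, the difference has derivative $-4(s\ln s-s+1)\le0$ and vanishes at $1$. For $s\ge1$, it equals $3s^2-4s+1-2(2s-1)\ln s$, which is convex and vanishes together with its derivative at $1$.

Since $P/\bar A\le k^2/\eta$, it follows that
$$0\le G\le15\eta\big(2+\ln(k^2/\eta)\big)\le\epsilon/4.$$

The function $\ln\bar A$ is known and bounded in absolute value by $\ln(k^2/\eta)$. By Hoeffding's inequality, $\tilde O(1/\epsilon^2)$ fresh pulls of each pair estimate $\sum P\ln\bar A$ to within $\epsilon/4$. This gives every joint entropy to within $\epsilon/2$.

By Lemma 2, a further $\tilde O(m(k/\epsilon+1/\epsilon^2))$ pulls give every $H(X_u)$ to within $\epsilon/4$. These two estimation steps can be given total error probability $\delta/2$.

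All mutual informations are now known to within $\epsilon$. Substituting the estimates in Lemma 1(i) changes its value by at most $\epsilon$. ∎

Theorems 5 and 6 give the last row of the table in Section I. The middle row follows from (5), and from Lemmas 1(i) and 2 applied with uniform sampling of all pairs.

## VI. Closing Remarks

For a known tree, the worst-case sample complexity at error probability $1/4$ is settled up to constants, and its order does not depend on the shape of the tree. For an unknown tree, the term $mk^2/\epsilon$ pays for learning about $m$ joint pmfs. The terms in $m^2$ pay for searching among possible neighbors.

The algorithm of Section V does not recover the tree, which need not be identifiable. Its hubs need only predict pair pmfs accurately and may lie off the true paths.

The logarithmic factor in Theorem 6 is large, and its correct power remains open. So does the sample complexity for an unknown tree when a pull may reveal more than two rvs.

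## Appendix A: Proof of Lemma 3

Let $L=\lceil3\log_2q\rceil$ and $M=20L^2+2$. Asymptotic notation refers to $q\to\infty$, uniformly in $\rho$.

*Matching moments.* No polynomial $f$ of degree at most $L$ approximates $\ln t$ on $[1,M]$ with error below $1/25$. Otherwise $g(t)=f(t+1)-f(t)$ would satisfy $|g|\le1$ on $[1,M-1]$. Markov's inequality for polynomials would give $|g'|\le2L^2/(M-2)=1/10$. But $g(1)-g(2)\ge\ln(4/3)-4/25>1/10$.

By Hahn–Banach duality, there are rvs $V_+,V_-$ on $[1,M]$ with equal moments up to order $L$ and
$$\mathbb E\ln V_+-\mathbb E\ln V_-\ge2/25.$$
As in [6], give $\theta_\pm$ the law $t^{-1}P_{V_\pm}(dt)$ on $[1,M]$, with the remaining mass at zero. Both have mean one, their moments agree up to order $L+1$, and $\mathbb E[\theta_\pm\ln\theta_\pm]=\mathbb E\ln V_\pm$.

*Fixing the marginals.* Fill a $q\times q$ table with independent copies $\theta_{xy}$ of $\theta_+$, or of $\theta_-$. On $(\{1,\ldots,q\}\cup\{*\})^2$, define $R$ by
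$$4q^2R(x,y)=\theta_{xy},\qquad4q^2R(*,*)=\sum_{x,y}\theta_{xy},$$
$$4q^2R(x,*)=2q-\sum_y\theta_{xy},\qquad4q^2R(*,y)=2q-\sum_x\theta_{xy}.$$
Both marginals equal the pmf $\mu$ with mass $1/2$ at $*$ and $1/(2q)$ at every other letter.

By Hoeffding's inequality, all row and column sums of the table lie in $q\pm q^{2/3}$, except with probability $o(q^{-2})$. By Chebyshev's inequality, the average of $\theta_{xy}\ln\theta_{xy}$ is within $q^{-1/2}$ of its mean, except with probability $o(1)$. Call a table *good* if both properties hold.

For a good table, $R$ is a pmf, and $R/(\mu\times\mu)=1+o(1)$ in the starred row and column. Hence
$$I(R)=\tfrac14\mathbb E\ln V_\pm+o(1).$$

Independently replace the second coordinate by a new erasure letter with probability $1-\rho$. This multiplies mutual information by $\rho$ and gives a fixed second marginal $\nu$. Let $\Pi_\pm$ be the resulting priors, conditioned on a good table. Part (i) holds with $I_0=\rho(\mathbb E\ln V_++\mathbb E\ln V_-)/8$.

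*Indistinguishability.* Remove the conditioning, at a cost of $o(1)$ in total variation. Assign an arbitrary fixed pmf to tables for which $R$ has a negative entry. Now change the entries from $\theta_+$ to $\theta_-$ one at a time.

Consider one entry $\theta=\theta_{xy}$, and condition on the others. Except with probability $o(q^{-2})$, all row and column sums with this entry omitted are at most $2q-M$. The pmf after erasure is then
$$(1-p)R_0+pG_\theta,\qquad p=\frac{\rho M}{2q^2},$$
where the pmf $R_0$ does not depend on $\theta$. The pmf $G_\theta$ puts mass $\theta/(2M)$ on each of $(x,y)$ and $(*,*)$, and mass $(M-\theta)/(2M)$ on each of $(x,*)$ and $(*,y)$.

Condition also on which of the $n$ samples come from $G_\theta$. If at most $L$ do, their joint law is a polynomial of degree at most $L$ in $\theta$. It therefore has the same average under $\theta_+$ and $\theta_-$.

For $n\le L/(2ep)$, more than $L$ samples come from $G_\theta$ with probability at most $(enp/L)^L\le q^{-3}$. Summing over the $q^2$ entries gives total variation $o(1)$. Since $L/(2ep)\ge cq^2/(\rho\ln q)$, part (ii) follows. ∎

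## Appendix B: Proof of Lemma 8

Put $T=\|P-Q\|_W^2$, $\tau=\max\{t,T\}$ and $d=(P+Q)/W$. Since $0\le A\le W$ and $W\ge\eta/k^2$,
$$\|P/W\|_2\le k+k\sqrt{t/\eta},\qquad\|(P-Q)/W\|_2\le k\sqrt{T/\eta}.$$
As $\tau\ge\eta$, we obtain $\|d\|_2\le5k\sqrt{\tau/\eta}\le5k\tau/\eta$.

Take two independent batches of $n$ samples from each of $P$ and $Q$, and form
$$Z=\sum\frac{(\hat P_1-\hat Q_1)(\hat P_2-\hat Q_2)}W.$$
The vectors $(\hat P_i-\hat Q_i)/\sqrt W$ are independent. Each has mean $g=(P-Q)/\sqrt W$ and a covariance matrix $\Sigma\preceq\mathrm{diag}(d)/n$. Therefore $\mathbb EZ=T$, and
$$\mathrm{Var}\,Z=2g^\top\Sigma g+\mathrm{tr}\,\Sigma^2\le\frac{2T\|d\|_2}n+\frac{\|d\|_2^2}{n^2}\le\frac{\kappa^2\tau^2}{16}$$
for $n=\lceil Ck/\eta\rceil$.

Accept if $Z\le3\kappa t/2$. In either case of the lemma, $T$ is at distance at least $\kappa\tau/2$ from this threshold. By Chebyshev's inequality, the error probability is at most $1/4$. A majority vote over $O(\ell)$ independent repetitions reduces it to $e^{-\ell}$. ∎
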